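\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wto}{\rightharpoonup}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Large deviations up to the critical scaling]{Stochastic $p$-Laplace equation with vanishing noise correlation: Large deviations up to the critical scaling}
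\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $p$-Laplace equation on $\R^d$ driven by two noises of intensity $\eps$: a Lipschitz Hilbert--Schmidt noise, and a space-time white noise mollified on a scale $\delta(\eps)\to0$ and multiplied by $g(x,u)$. The coefficient $g$ is a weight in $L^2\cap L^\infty$ times a function that is Lipschitz in $u$, bounded, and bounded away from zero. For $p>\max\{1,\frac{2d}{d+2}\}$ and $\eps^2\delta^{-d}\to\kappa\in[0,\infty)$, we prove a large deviation principle on $C([0,T];L^2(\R^d))$. The rate function involves the $p$-Laplacian if $\kappa=0$. If $\kappa>0$ and $g\neq0$, it involves an effective flux, which differs from the original one unless $p=2$. For $g\ne0$, a large deviation principle with a good rate function holds in the energy space if and only if $\eps^2\delta^{-d}\to0$ and $p>\frac{2d}{d+2}$. For $g=0$ it holds there for all $1<p<\infty$, which contains the large deviation theorem of Majee.
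\end{abstract}

\maketitle

\section{Introduction}
Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\PP)$ be a stochastic basis carrying independent cylindrical Wiener processes $W$, on a separable Hilbert space $\mathcal H$, and $B$, on $L^2(\R^d)$. Fix $1<p<\infty$ and $T>0$, and put $\Pi_T=(0,T)\times\R^d$. This paper concerns the large deviations, as $\eps\to0$, of the solution of
\begin{equation}\label{eq:spde}
\begin{aligned}
du_\eps-\dv\big(|\nabla u_\eps|^{p-2}\nabla u_\eps\big)\,dt&=\eps\,\sigma(u_\eps)\,dW+\eps\,g(x,u_\eps)\,\rho_\delta*dB\quad\text{in }\Pi_T,\\
u_\eps(0)&=u_0.
\end{aligned}
\end{equation}
Here $\sigma$ takes values in the Hilbert--Schmidt operators, $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$ is an approximate identity, and $\delta=\delta(\eps)\to0$. The second noise therefore has correlation length $\delta$ and approaches space-time white noise.

For $g=0$, well-posedness of \eqref{eq:spde} is due to Schmitz and Zimmermann \cite{SZ}, and Majee \cite{Ma} proved the large deviation principle (LDP) on $C([0,T];L^2(\R^d))$. Bounded domains are treated in \cite{KM}. There are general LDPs for monotone and locally monotone equations \cite{RZ,Li}, including versions with gradient noise or without compact embeddings \cite{PSZZ,TV,WZZ}. Recently Wang, Chen and Wang \cite{WCW} obtained uniform LDPs in the energy space for fractional $p$-Laplace equations on $\R^d$ with $p>2$ and superlinear noise. In these works the coefficient of the Wiener noise is Hilbert--Schmidt and does not depend on $\eps$. The It\^o correction in the energy balance is then of order $\eps^2$, and the controls act through compact operators.

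Both features are lost when $g\neq0$. In the limit the controls act through a multiplication operator, and the It\^o correction is of order
\[
\kappa_\eps:=\eps^2\,\delta(\eps)^{-d}.
\]
The same number appears on rescaling. The substitution $u_\eps(t,x)=\delta\,U(t/\delta^2,x/\delta)$ preserves the $p$-Laplacian and turns the second noise into one with correlation length $1$ and intensity $\sqrt{\kappa_\eps}$. If $\kappa_\eps$ has a positive limit, one thus expects oscillations of order one in $\nabla u_\eps$, which is the argument of the nonlinearity.

Joint limits of the intensity and the correlation length have been studied for semilinear equations by Hairer and Weber \cite{HW} and by Cerrai and Debussche \cite{CD1,CD2}, and for conservative equations by Fehrman and Gess \cite{FG}. In \cite{HW}, a borderline relation between the two parameters changes a lower order term in the rate function.

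The works closest to our critical case come from interface models. Funaki and Spohn \cite{FS} proved the hydrodynamic limit of the Ginzburg--Landau $\nabla\varphi$ model, and Funaki and Nishikawa \cite{FN} proved the corresponding LDP. Dario \cite{Da} obtained the hydrodynamic limit for a class of degenerate potentials. These are lattice models with additive noise and explicit Gibbs measures. In the continuum, Cardaliaguet, Dirr and Souganidis \cite{CDS} proved convergence to a homogenized equation for additive noise and a strongly monotone Lipschitz flux. Their hypotheses exclude the $p$-Laplacian for $p\ne2$, and they do not treat large deviations. We know of no earlier LDP for \eqref{eq:spde} with $p\neq2$ and $g\neq0$.

\subsection{Aim and outline of the paper}
Our aim is to extend the LDP of \cite{Ma} to noise coefficients whose Hilbert--Schmidt norm diverges, up to and including the critical order $\eps^{-1}$. We keep the hypotheses of \cite{Ma} on $\sigma$ and $u_0$. We take $g$ Lipschitz in $u$ and comparable to a weight $\chi\in L^2\cap L^\infty$; see \ref{A3}. The results are the following.
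\begin{itemize}
\item[a)] If $p>\frac{2d}{d+2}$ and $\kappa_\eps\to\kappa\in[0,\infty)$, then $\{u_\eps\}$ satisfies the LDP on $C([0,T];L^2(\R^d))$. In the skeleton equation, $|\nabla u|^{p-2}\nabla u$ is replaced by an effective flux $\bar a(\nabla u,\sqrt\kappa\,g(x,u))$.
\item[b)] If in addition $\kappa=0$, the flux is unchanged and the LDP holds in the energy space, whose norm also controls $\nabla u$ in $L^p(\Pi_T)$. If $g=0$, this is true for all $1<p<\infty$, so the LDP of \cite{Ma} is recovered in a finer topology.
\item[c)] Let $g\ne0$. Then $\kappa_\eps\to0$ and $p>\frac{2d}{d+2}$ are both necessary for an LDP with a good rate function in the energy space. For bounded $\kappa_\eps$, the condition on $p$ is also necessary on $C([0,T];L^2(\R^d))$. For $\kappa>0$ and $p\neq2$, the change of flux in a) does change the rate function, for suitable smooth initial data.
\end{itemize}
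We do not determine the behaviour on $C([0,T];L^2(\R^d))$ when $\kappa_\eps\to\infty$.

The proof uses the variational representation of Budhiraja and Dupuis \cite{BD}, Minty's monotonicity argument \cite{Lions}, and the oscillating test functions of Murat and Tartar \cite{MT}. As in \cite{CDS}, the effective flux is defined through a stationary corrector. The reduction in \cite{CDS} to a random PDE subtracts a linear stochastic convolution and uses the additivity of the noise. We construct \emph{adapted} correctors instead, and compare them with the solution by It\^o's formula. Freezing the noise amplitude then causes only a quadratic error, which Minty's argument tolerates. The same computation gives a lower bound on the dissipation, and this bound replaces tail estimates on $\R^d$. Finally, we do not know whether the skeleton equation has a unique solution for every square integrable control, so the large deviation lower bound is proved with a feedback control.

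Section \ref{sec:prelim} contains the assumptions and the statements. The effective flux and the skeleton equation are studied in Section \ref{sec:cell}. The LDP is proved in Section \ref{sec:ldp}, and the necessity statements in Section \ref{sec:sharp}.

\section{Preliminaries and technical framework}\label{sec:prelim}
The letter $C$ stands for a constant that may change from line to line. We write $p'=p/(p-1)$, $\|\cdot\|_r$ for the norm of $L^r=L^r(\R^d)$, and $\iint$ for integration over $\Pi_T$. The space of Hilbert--Schmidt operators is denoted by $\mathcal L_2$. Put $a(\xi)=|\xi|^{p-2}\xi$, and recall that
\begin{equation}\label{eq:mono}
(a(\xi)-a(\xi'))\cdot(\xi-\xi')\ge c_p\,(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2 .
\end{equation}
Following \cite{SZ}, we use the separable reflexive space
\[
\Y=\{v\in L^2:\nabla v\in (L^p)^d\},\qquad \|v\|_\Y=\|v\|_2+\|\nabla v\|_p,
\]
and the Gelfand triple $\Y\hookrightarrow L^2\hookrightarrow\Y'$. For $q\in (L^{p'})^d$, the element $\dv q\in\Y'$ acts by $v\mapsto-\int q\cdot\nabla v$. Our path spaces are the separable Banach spaces
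\[
\Z=C([0,T];L^2),\qquad \Z_p=\{u\in\Z:\nabla u\in L^p(\Pi_T)^d\},
\]
with $\|u\|_{\Z_p}=\|u\|_\Z+\|\nabla u\|_{L^p(\Pi_T)}$. We call $\Z_p$ the energy space.

The following assumptions are in force throughout.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} $u_0\in L^2$.
\item\label{A2} $\sigma:L^2\to\mathcal L_2(\mathcal H,L^2)$ is Lipschitz with constant $c_\sigma$. In particular, it has linear growth.
\item\label{A3} $g:\R^d\times\R\to\R$ is Borel, and there are $0\le\chi\in L^2\cap L^\infty$ and $L\ge1$ such that, for all $x,z,z'$,
\[
\chi(x)\le g(x,z)\le L\chi(x),\qquad |g(x,z)-g(x,z')|\le L\chi(x)|z-z'|.
\]
\item\label{A4} $\rho\in L^1\cap L^2$, $\int\rho=1$, $\|\rho\|_2=1$, and $\delta(\eps)\to0$ as $\eps\to0$.
\end{enumerate}
The condition $\|\rho\|_2=1$ is a normalization, obtained by dilating $\rho$. We abbreviate $g(\cdot,v(\cdot))$ to $g(v)$. The case $\chi=0$ is the setting of \cite{Ma}.

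Put $\mathcal U=\mathcal H\times L^2$, $\WW=(W,B)$ and $\Sigma_\eps(v)(h,k)=\sigma(v)h+g(v)\,\rho_\delta*k$. Then
\begin{equation}\label{eq:norms}
\eps^2\|\Sigma_\eps(v)\|_{\mathcal L_2}^2=\eps^2\|\sigma(v)\|_{\mathcal L_2}^2+\kappa_\eps\|g(v)\|_2^2,\qquad
\|\Sigma_\eps(v)\|_{\mathcal U\to L^2}\le C(1+\|v\|_2),
\end{equation}
with $C$ independent of $\eps$. For fixed $\eps$, the map $\Sigma_\eps:L^2\to\mathcal L_2(\mathcal U,L^2)$ is Lipschitz. The existence and uniqueness theorems of \cite{SZ}, together with the a priori gradient estimate proved there, give the following.

\begin{thm}[\cite{SZ}]
For each $\eps>0$ there is a unique adapted process $u_\eps$ with paths in $\Z_p$ that satisfies \eqref{eq:spde}, in integrated form in $\Y'$.
\end{thm}

By the Yamada--Watanabe theorem \cite{RSZ}, $u_\eps$ is a measurable functional of $\WW$.

We use It\^o's formula in the following form \cite{KR,GS}. Let $z$ have paths in $L^p(0,T;\Y)\cap L^2(\Pi_T)$, let $z(0)\in L^2$, and let $dz=(F+f)\,dt+b\,d\WW$ in $\Y'$. Assume that all processes are progressively measurable and that, almost surely, $F\in L^{p'}(0,T;\Y')$, $f\in L^2(\Pi_T)$ and $b\in L^2(0,T;\mathcal L_2(\mathcal U,L^2))$. Then $z$ has a version with paths in $\Z$, and
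\begin{equation}\label{eq:ito}
\tfrac12\|z(t)\|_2^2=\tfrac12\|z(0)\|_2^2+\int_0^t\Big(\langle F+f,z\rangle+\tfrac12\|b\|_{\mathcal L_2}^2\Big)ds+\int_0^t\langle z,b\,d\WW\rangle .
\end{equation}
There is a local version. Suppose that $F=\dv q$ with $q\in L^{p'}$, and that all the integrability conditions hold only on bounded sets in $x$. Put $|b|^2=\sum_i|be_i|^2$, where $(e_i)$ is an orthonormal basis of $\mathcal U$. Then, for $\eta\in C_c^\infty(\Pi_T)$,
\begin{equation}\label{eq:itoloc}
\iint\eta\,q\cdot\nabla z=\iint\Big(\tfrac12z^2\partial_t\eta-z\,q\cdot\nabla\eta+\eta zf+\tfrac12\eta|b|^2\Big)+\int_0^T\langle\eta z,b\,d\WW\rangle .
\end{equation}
This is the polarized form of \eqref{eq:ito} for $\eta z$ and $\zeta z$, where $\zeta\in C_c^\infty(\R^d)$ equals $1$ on the spatial support of $\eta$. For $b=0$ both formulas are deterministic chain rules.

\subsection{The effective flux}
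Let $\beta(s)$, $s\in\R$, be a two-sided cylindrical Wiener process on $L^2$, realized on the canonical space of the white noise $\partial_s\beta$. For $r\in L^2$, the process $(r*\beta)(s,y)=\beta(s)(r(y-\cdot))$ is a Brownian motion in $s$ with variance parameter $\|r\|_2^2$. Space-time translations of the white noise preserve its law. We identify a random variable $X$ with the stationary field $X(s,y)$ of its translates. Let $\mathbb L^m$ be the space of random variables with finite $m$-th moment that depend only on the noise at times $s\le0$. The corresponding fields are adapted.

\begin{defi}
$\LL$ is the linear space of triples $(\Phi,Q,\gamma)\in(\mathbb L^p)^d\times(\mathbb L^{p'})^d\times\R$ such that $\E\Phi=0$ and, almost surely in $\mathcal D'(\R^{1+d})$,
\begin{equation}\label{eq:cell}
\partial_i\Phi_l=\partial_l\Phi_i\quad(1\le i,l\le d),\qquad \partial_s\big(\Phi-\gamma\nabla(\rho*\beta)\big)=\nabla\dv Q .
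\end{equation}
\end{defi}

With $Q=a(\xi+\Phi)$, this is the equation for the gradient of a solution of $d\phi=\dv a(\xi+\nabla\phi)\,ds+\gamma\,\rho*d\beta$.

\begin{thm}\label{thm:cell}
Let $1<p<\infty$. For every $(\xi,\gamma)\in\R^d\times\R$ there is exactly one $\Phi=\Phi_{\xi,\gamma}$ with $(\Phi,a(\xi+\Phi),\gamma)\in\LL$. The function
\[
\bar a(\xi,\gamma):=\E\,a(\xi+\Phi_{\xi,\gamma})
\]
is continuous, equals $a(\xi)$ if $\gamma=0$ or $p=2$, and satisfies
\begin{gather}
\big(\bar a(\xi,\gamma)-\bar a(\xi',\gamma')\big)\cdot(\xi-\xi')\ge-\tfrac12(\gamma-\gamma')^2,\label{eq:amono}\\
|\bar a(\xi,\gamma)|^{p'}\le|\xi|^p+\tfrac p2\gamma^2,\qquad \big|\bar a(\xi,\gamma)\cdot\xi-|\xi|^p\big|\le\tfrac p2\gamma^2.\label{eq:agrowth}
\end{gather}
Moreover, for $\xi\neq0$ and uniformly for $\gamma$ in bounded subsets of $[0,\infty)$,
\begin{equation}\label{eq:aexp}
\lim_{\lambda\to\infty}\big(\bar a(\lambda\xi,\gamma)\cdot\lambda\xi-|\lambda\xi|^p\big)=\frac{p-2}{4}\,\gamma^2 .
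\end{equation}
\end{thm}

\subsection{Large deviation principle}
\begin{defi}
Let $\X$ be a Polish space. A function ${\tt I}:\X\to[0,\infty]$ with compact sublevel sets is called a good rate function. A family $\{X_\eps\}$ satisfies the LDP on $\X$ with rate function ${\tt I}$ if, for all open $O$ and closed $F$,
\[
\liminf_{\eps\to0}\eps^2\log\PP(X_\eps\in O)\ge-\inf_O{\tt I},\qquad
\limsup_{\eps\to0}\eps^2\log\PP(X_\eps\in F)\le-\inf_F{\tt I}.
\]
\end{defi}

For a control $\hh=(h,k)\in L^2(0,T;\mathcal U)$, write $\|\hh\|$ for its norm. Let $S_N=\{\hh:\|\hh\|^2\le N\}$, with the weak topology. For $\kappa\in[0,\infty)$ the skeleton equation is
\begin{equation}\label{eq:skel}
\partial_tu=\dv\bar a\big(\nabla u,\sqrt\kappa\,g(u)\big)+\sigma(u)h+g(u)k,\qquad u(0)=u_0 .
\end{equation}
A solution is an element $u\in\Z_p$ that satisfies \eqref{eq:skel} in integrated form in $\Y'$. By \eqref{eq:agrowth} and $\chi\in L^2$, the flux belongs to $L^{p'}(\Pi_T)^d$. With $\inf\emptyset=\infty$, define
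\[
{\tt I}_\kappa(u)=\inf\Big\{\tfrac12\|\hh\|^2:\ u\text{ solves \eqref{eq:skel} with control }\hh\Big\}.
\]
Our main result is the following.

\begin{thm}\label{thm:ldp}
Let \ref{A1}--\ref{A4} hold, let $1<p<\infty$, and let $\eps^2\delta^{-d}\to\kappa\in[0,\infty)$. Assume that
\begin{equation}\label{eq:P}
p>\frac{2d}{d+2}\qquad\text{or}\qquad\chi=0 .
\end{equation}
Then $\{u_\eps\}$ satisfies the LDP on $\Z=C([0,T];L^2(\R^d))$ with the good rate function ${\tt I}_\kappa$.

If in addition $\kappa=0$ or $\chi=0$, then the flux in \eqref{eq:skel} is $|\nabla u|^{p-2}\nabla u$, and the LDP holds on $\Z_p$ with the same rate function, which is good on $\Z_p$.
\end{thm}

\begin{rem}
Condition \eqref{eq:P} is automatic for $d\le2$. If $\chi=0$, then $\delta$ plays no role and ${\tt I}_\kappa$ is the rate function of \cite{Ma}. If $\sigma=0$ and ${\tt I}_\kappa(u)<\infty$, then
\[
{\tt I}_\kappa(u)=\frac12\int_0^T\!\!\int_{\{\chi>0\}}\bigg|\frac{\partial_tu-\dv\bar a(\nabla u,\sqrt\kappa\,g(x,u))}{g(x,u)}\bigg|^2dx\,dt .
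\]
\end{rem}

\subsection{Optimality of the conditions}
\begin{thm}\label{thm:sharp}
Let \ref{A1}--\ref{A4} hold with $\|\chi\|_2>0$, and let $1<p<\infty$.
\begin{itemize}
\item[i)] If $p\le\frac{2d}{d+2}$ and $\limsup_{\eps\to0}\kappa_\eps<\infty$, then $\{u_\eps\}$ satisfies no LDP on $\Z$ with a good rate function.
\item[ii)] The family $\{u_\eps\}$ satisfies an LDP on $\Z_p$ with some good rate function if and only if $\kappa_\eps\to0$ and $p>\frac{2d}{d+2}$.
\item[iii)] Let $p>\frac{2d}{d+2}$, $p\neq2$ and $\kappa_\eps\to\kappa\in(0,\infty)$. There is $u_0\in C_c^\infty(\R^d)$ for which the solution $u^0$ of $\partial_tu=\dv a(\nabla u)$, $u(0)=u_0$, satisfies ${\tt I}_\kappa(u^0)>0={\tt I}_0(u^0)$.
\end{itemize}
\end{thm}

In case iii), the probability that $u_\eps$ lies in a small neighbourhood of the noiseless solution is therefore exponentially small.

\section{The effective flux and the skeleton equation}\label{sec:cell}
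For $K\in C_c^\infty(\R^d)$ and $S>0$, the operators
\[
K*X=\int K(y)X(0,-y)\,dy,\qquad A_SX=\frac1S\int_{-S}^0X(s,0)\,ds
\]
map $\mathbb L^m$ into itself, for $1\le m<\infty$. Let $\vartheta_\ell=\ell^{-d}\vartheta(\cdot/\ell)$ be a standard mollifier. Translations are strongly continuous, and white noise is mixing both in space and in time. Hence, in $\mathbb L^m$,
\begin{equation}\label{eq:erg}
\vartheta_{1/j}*X\to X,\qquad \vartheta_j*X\to\E X,\qquad A_SX\to\E X\qquad(j,S\to\infty).
\end{equation}
The mean ergodic theorem in space, applied for each $t$, also gives
\begin{equation}\label{eq:erg2}
\lim_{\delta\to0}\E\Big|\iint\eta(t,x)\big(X(t/\delta^2,x/\delta)-\E X\big)\Big|=0,\qquad X\in\mathbb L^1,\ \eta\in C_c(\Pi_T).
\end{equation}

\subsection{Stationary potentials and the energy identity}
A field $\Phi$ as in \eqref{eq:cell} need not be the gradient of a stationary field. The next lemma shows that this is true up to a small error.

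\begin{lem}\label{lem:approx}
Let $(\Phi,Q,\gamma)\in\LL$. There are $\phi_j\in\mathbb L^2\cap\mathbb L^p$, $Q_j\in(\mathbb L^{p'})^d$ and $r_j\in L^1\cap L^2$ such that
\begin{equation}\label{eq:approx}
d\phi_j=\dv Q_j\,ds+r_j*d\beta,\qquad \E\nabla\phi_j=0,\qquad\E Q_j=\E Q,
\end{equation}
and $\nabla\phi_j\to\Phi$ in $(\mathbb L^p)^d$, $Q_j\to Q$ in $(\mathbb L^{p'})^d$, $r_j\to\gamma\rho$ in $L^2$. Moreover,
\begin{equation}\label{eq:energy}
\E[Q\cdot\Phi]=\tfrac12\gamma^2 .
\end{equation}
\end{lem}

\begin{proof}
The kernel $K=\vartheta_{1/j}-\vartheta_j$ has integral zero, so $K=\dv R$ for some $R\in C_c^\infty(\R^d)^d$. Put
\[
\psi=\sum_iR_i*\Phi_i\in\mathbb L^p,\qquad \tilde Q=K*Q,\qquad r_j=\gamma K*\rho .
\]
The first relation in \eqref{eq:cell} gives $\nabla\psi=K*\Phi$. The second gives
\begin{equation}\label{eq:psi}
\psi(s,y)-\psi(s',y)=\int_{s'}^s\dv\tilde Q(\tau,y)\,d\tau+(r_j*\beta)(s,y)-(r_j*\beta)(s',y).
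\end{equation}
This holds almost surely for each fixed $(s',s,y)$, because all terms are continuous in mean. In particular, the time increments of $\psi$ have finite $p'$-th moments.

Set $\phi_j=\psi-A_S\psi$. It belongs to $\mathbb L^p$. As an average of time increments of $\psi$, it also belongs to $\mathbb L^{p'}$, and hence to $\mathbb L^2$. We have $\partial_sA_S\psi(s)=(\psi(s)-\psi(s-S))/S$. So \eqref{eq:psi} yields \eqref{eq:approx} with
\[
Q_j=\E Q+\tilde Q-A_S\tilde Q-\frac\gamma S\,(R*\rho)*\big(\beta(0)-\beta(-S)\big).
\]
The last term is a centred Gaussian vector whose variance is $O(1/S)$ for fixed $j$. By \eqref{eq:erg}, as $S\to\infty$ we have $\nabla\phi_j\to K*\Phi$ and $Q_j\to\E Q+K*Q$. As $j\to\infty$, these limits converge to $\Phi$ and $Q$, and $r_j\to\gamma\rho$ in $L^2$. It remains to choose $S=S(j)$ large enough.

To prove \eqref{eq:energy}, note that $\dv Q_j\in\mathbb L^{p'}$, and apply It\^o's formula to the square of the real adapted process $\phi_j(\cdot,0)$. The stochastic integral is a martingale since $\phi_j\in\mathbb L^2$. Stationarity in time, and then in space, gives
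\[
0=2\,\E[\phi_j\dv Q_j]+\|r_j\|_2^2=-2\,\E[\nabla\phi_j\cdot Q_j]+\|r_j\|_2^2 .
\]
Now let $j\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cell}}
\subsubsection{\bf Existence}
We use a stationary version of the implicit Euler scheme employed in \cite{SZ}. The space $\mathcal V=\{\phi\in\mathbb L^2:\nabla\phi\in(\mathbb L^p)^d\}$ is separable and reflexive. Fix $\tau\in(0,1)$, and put
\[
U\phi=\phi(-\tau,0),\qquad \Gamma=(\rho*\beta)(0,0)-(\rho*\beta)(-\tau,0).
\]
Since $U$ is an isometry of $\mathbb L^2$, we have $\E[(\phi-U\phi)\phi]=\frac12\E(\phi-U\phi)^2$. The left side of
\begin{equation}\label{eq:euler}
\E[(\phi-U\phi)\psi]+\tau^2\E[\phi\psi]+\tau\E[a(\xi+\nabla\phi)\cdot\nabla\psi]=\gamma\E[\Gamma\psi],\qquad\psi\in\mathcal V,
\end{equation}
therefore defines a continuous, monotone and coercive map $\mathcal V\to\mathcal V'$. By the Minty--Browder theorem, \eqref{eq:euler} has a solution $\phi$. Put $\Phi^\tau=\nabla\phi$ and $Q^\tau=a(\xi+\Phi^\tau)$.

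The variable $\Gamma$ is centred, has variance $\tau$, and is independent of $U\phi$. Hence
\[
\gamma\E[\Gamma\phi]=\gamma\E[\Gamma(\phi-U\phi)]\le\tfrac12\gamma^2\tau+\tfrac12\E(\phi-U\phi)^2 .
\]
Taking $\psi=\phi$ in \eqref{eq:euler}, we get
\begin{equation}\label{eq:eulerbound}
\E[Q^\tau\cdot\Phi^\tau]\le\tfrac12\gamma^2 .
\end{equation}
Thus, along a sequence $\tau\to0$, $\Phi^\tau\wto\Phi$ in $(\mathbb L^p)^d$ and $Q^\tau\wto Q$ in $(\mathbb L^{p'})^d$. The field $\Phi$ is centred and curl free.

Next take $\psi=K*X$ in \eqref{eq:euler}, with $K\in C_c^\infty(\R^d)$ and bounded $X\in\mathbb L^2$. Every term in \eqref{eq:euler} depends only on the past, so
\[
\phi-U\phi+\tau^2\phi-\gamma\Gamma=\tau\dv Q^\tau
\]
in the sense of distributions in $y$, almost surely. We translate this identity in time and take its gradient. With $D_\tau$ the backward difference quotient in $s$, the result is
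\[
D_\tau\big(\Phi^\tau-\gamma\nabla(\rho*\beta)\big)+\tau\Phi^\tau=\nabla\dv Q^\tau .
\]
Test this with a function in $C_c^\infty(\R^{1+d})^d$, and move $D_\tau$ and all derivatives onto the test function. Each term then converges weakly in $L^1$ of the probability space, and the limit is \eqref{eq:cell}. So $(\Phi,Q,\gamma)\in\LL$.

By \eqref{eq:energy} and \eqref{eq:eulerbound}, $\limsup\E[Q^\tau\cdot\Phi^\tau]\le\E[Q\cdot\Phi]$. Monotonicity of $a$ then gives $\E[(Q-a(\xi+\Psi))\cdot(\Phi-\Psi)]\ge0$ for all $\Psi\in(\mathbb L^p)^d$. Taking $\Psi=\Phi-\lambda\Psi'$ and letting $\lambda\downarrow0$, we find $Q=a(\xi+\Phi)$.

\subsubsection{\bf Uniqueness, bounds and continuity}
Let $F=\xi+\Phi$ and $F'=\xi'+\Phi'$ come from solutions with parameters $(\xi,\gamma)$ and $(\xi',\gamma')$. Apply \eqref{eq:energy} to the difference of the two triples:
\begin{equation}\label{eq:polar}
\E\big[(a(F)-a(F'))\cdot(F-F')\big]=\big(\E a(F)-\E a(F')\big)\cdot(\xi-\xi')+\tfrac12(\gamma-\gamma')^2 .
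\end{equation}
With \eqref{eq:mono}, this proves uniqueness and \eqref{eq:amono}. Uniqueness gives $\Phi_{\xi,0}=0$, so $\bar a(\xi,0)=a(\xi)$. For $p=2$ we have $\bar a(\xi,\gamma)=\E F=\xi$.

The choice $(\xi',\gamma')=(0,0)$ gives
\begin{equation}\label{eq:balance}
\E|F|^p=\bar a(\xi,\gamma)\cdot\xi+\tfrac12\gamma^2 .
\end{equation}
By Jensen's inequality, $|\bar a(\xi,\gamma)|^{p'}\le\E|F|^p$ and $|\xi|^p\le\E|F|^p$. Young's inequality in \eqref{eq:balance} then yields $\E|F|^p\le|\xi|^p+\frac p2\gamma^2$, and \eqref{eq:agrowth} follows.

Let $(\xi',\gamma')\to(\xi,\gamma)$. The right side of \eqref{eq:polar} tends to $0$, so $F'\to F$ in probability by \eqref{eq:mono}. Since $a(F')$ is bounded in $(\mathbb L^{p'})^d$, its mean converges. Thus $\bar a$ is continuous.

\subsubsection{\bf Proof of \eqref{eq:aexp}}
For $\lambda>0$, the field $\lambda\Phi_{\xi,\gamma}(\lambda^{p-2}s,y)$ solves the cell problem with parameters $(\lambda\xi,\lambda^{p/2}\gamma)$ for the Wiener process $\lambda^{1-p/2}\beta(\lambda^{p-2}s)$. Hence $\bar a(\lambda\xi,\lambda^{p/2}\gamma)=\lambda^{p-1}\bar a(\xi,\gamma)$. It is therefore enough to show, for a unit vector $e$, that
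\begin{equation}\label{eq:small}
\bar a(e,\gamma)\cdot e=1+\tfrac{p-2}4\gamma^2+o(\gamma^2)\qquad(\gamma\downarrow0).
\end{equation}

The matrix $M=Da(e)=I+(p-2)e\otimes e$ is positive definite. Let $P_s$ be the semigroup generated by $\dv(M\nabla\cdot)$, and put
\[
G=\int_{-\infty}^0(\nabla P_{-s}\rho)*d\beta(s).
\]
This Gaussian vector is well defined, because
\[
\E[G\cdot MG]=\int_0^\infty\!\!\int\nabla P_s\rho\cdot M\nabla P_s\rho\,dy\,ds=\tfrac12 ,
\]
and $(G,MG,1)\in\LL$. For $0<\gamma\le1$, set $X_\gamma=\Phi_{e,\gamma}/\gamma$ and $b_\gamma(X)=(a(e+\gamma X)-a(e))/\gamma$. Then $(X_\gamma,b_\gamma(X_\gamma),1)\in\LL$. Applying \eqref{eq:energy} to this triple, and to its difference with $(G,MG,1)$, gives
\begin{equation}\label{eq:two}
\E[b_\gamma(X_\gamma)\cdot X_\gamma]=\tfrac12,\qquad \E[(b_\gamma(X_\gamma)-MG)\cdot(X_\gamma-G)]=0 .
\end{equation}

By \eqref{eq:mono}, $b_\gamma(X)\cdot X\ge c(1+\gamma|X|)^{p-2}|X|^2$. So $X_\gamma$ is bounded in $(\mathbb L^{\min\{p,2\}})^d$. Also $|b_\gamma(X)|\le C(|X|+|X|^{\max\{1,p-1\}})$, so $b_\gamma(G)\to MG$ in every $(\mathbb L^m)^d$ with $m<\infty$. The second identity in \eqref{eq:two} now gives
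\[
\E[(b_\gamma(X_\gamma)-b_\gamma(G))\cdot(X_\gamma-G)]=\E[(MG-b_\gamma(G))\cdot(X_\gamma-G)]\to0 .
\]
Since $\gamma X_\gamma$ and $\gamma G$ tend to $0$ in probability, \eqref{eq:mono} shows that $X_\gamma\to G$ in probability. The nonnegative variables $b_\gamma(X_\gamma)\cdot X_\gamma$ thus converge in probability to $G\cdot MG$, which has the same mean. Hence they are uniformly integrable as $\gamma\to0$. By convexity,
\[
0\le Y_\gamma:=\frac{|e+\gamma X_\gamma|^p-1-p\gamma\,e\cdot X_\gamma}{p\gamma^2}\le b_\gamma(X_\gamma)\cdot X_\gamma ,
\]
and $Y_\gamma\to\frac12G\cdot MG$ in probability. Therefore $\E Y_\gamma\to\frac14$. As $\E X_\gamma=0$, this says that $\E|e+\Phi_{e,\gamma}|^p=1+\frac p4\gamma^2+o(\gamma^2)$. Together with \eqref{eq:balance}, this proves \eqref{eq:small}. \qed

\subsection{Uniqueness for the skeleton equation with a prescribed force}
\begin{lem}\label{lem:unique}
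Let $\kappa\in[0,\infty)$, $h\in L^2(0,T;\mathcal H)$ and $f\in L^2(\Pi_T)$. There is at most one $u\in\Z_p$ with
\[
\partial_tu=\dv\bar a(\nabla u,\sqrt\kappa\,g(u))+\sigma(u)h+f,\qquad u(0)=u_0 .
\]
\end{lem}

\begin{proof}
Let $u,\tilde u$ be two solutions. By \eqref{eq:ito}, \eqref{eq:amono}, \ref{A2} and \ref{A3},
\[
\|u(t)-\tilde u(t)\|_2^2\le\int_0^t\big(\kappa L^2\|\chi\|_\infty^2+2c_\sigma\|h\|_{\mathcal H}\big)\|u-\tilde u\|_2^2\,ds .
\]
Gronwall's lemma gives $u=\tilde u$.
\end{proof}

\section{Large deviation principle: Proof of Theorem \ref{thm:ldp}}\label{sec:ldp}
By a \emph{controlled sequence with bound $N$} we mean the following data: numbers $\eps_n\to0$ in $(0,1]$, progressively measurable controls $\hh_n=(h_n,k_n)$ with $\hh_n\in S_N$ almost surely, and adapted processes $u_n$ with paths in $\Z_p$ such that $u_n(0)=u_0$ and
\begin{equation}\label{eq:controlled}
\begin{gathered}
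du_n=\big(\dv a(\nabla u_n)+f_n\big)\,dt+dM_n,\\
f_n=\sigma(u_n)h_n+g(u_n)\,\rho_{\delta_n}*k_n,\qquad M_n=\eps_n\int_0^\cdot\Sigma_{\eps_n}(u_n)\,d\WW .
\end{gathered}
\end{equation}
We write $\delta_n=\delta(\eps_n)$ and $\kappa_n=\kappa_{\eps_n}$. The stochastic basis and the Wiener process $\WW=(W,B)$ may depend on $n$. We enlarge each basis by an independent continuation of $B$ to negative times, which we include in $\mathcal F_0$. We then regard the whole sequence as defined on the product of these probability spaces.

By \eqref{eq:norms} and \eqref{eq:ito}, with $m_n=\int_0^\cdot\langle u_n,dM_n\rangle$,
\begin{equation}\label{eq:en}
\begin{aligned}
\tfrac12\|u_n(t)\|_2^2+\int_0^t\|\nabla u_n\|_p^p\,ds&=\tfrac12\|u_0\|_2^2+\int_0^t\langle f_n,u_n\rangle\,ds+m_n(t)\\
&\quad+\tfrac12\int_0^t\big(\eps_n^2\|\sigma(u_n)\|_{\mathcal L_2}^2+\kappa_n\|g(u_n)\|_2^2\big)ds .
\end{aligned}
\end{equation}

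\subsection{A priori estimate}
\begin{lem}\label{lem:apriori}
Let $1<p<\infty$, and consider a controlled sequence with bound $N$ and $\sup_n\kappa_n<\infty$. There is $R<\infty$ such that
\begin{equation}\label{eq:bound}
\sup_{t\le T}\|u_n(t)\|_2^2+\iint|\nabla u_n|^p\le R
\end{equation}
with probability tending to $1$. If $h_n=0$ for all $n$, one can take $R=C(1+N)$ with $C$ independent of $N$. Furthermore, if $z_n$ is progressively measurable and $\|z_n\|_{L^2(\Pi_T)}$ is bounded in probability, then
\begin{equation}\label{eq:mart}
\sup_{t\le T}\Big|\int_0^t\langle z_n,dM_n\rangle\Big|\to0\quad\text{in probability.}
\end{equation}
\end{lem}

\begin{proof}
We have
\[
2\langle f_n,u_n\rangle\le C(1+\|h_n\|_{\mathcal H})(1+\|u_n\|_2^2)+\|k_n\|_2^2 .
\]
By \eqref{eq:en} and Gronwall's lemma, the bound \eqref{eq:bound} holds on every interval $[0,t]$ on which $|m_n|\le1$, with $R=C(1+N)e^{C\sqrt N}$. If $h_n=0$, the exponential factor is absent.

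Let $\tau_n$ be the first time at which $\|u_n\|_2^2$ reaches $R+1$, or $T$ if there is no such time. By the operator norm bound in \eqref{eq:norms}, the quadratic variation of $m_n$ at $\tau_n$ is at most $C_R\,\eps_n^2$. So $\sup_{t\le\tau_n}|m_n(t)|\le1$ with probability tending to $1$. On this event $\tau_n=T$ and \eqref{eq:bound} holds.

The integral in \eqref{eq:mart} has quadratic variation at most $C\eps_n^2(1+\|u_n\|_\Z^2)\|z_n\|_{L^2(\Pi_T)}^2$, which tends to $0$ in probability.
\end{proof}

\subsection{Convergence of controlled solutions}
\begin{prop}\label{prop:conv}
Assume \eqref{eq:P}, and consider a controlled sequence with bound $N$ and $\kappa_n\to\kappa<\infty$. There is a deterministic subsequence along which the following holds almost surely. The sequence $(u_n,\hh_n)$ is relatively compact in $\Z\times S_N$. If a further subsequence converges to $(u,\hh)$, then $u$ solves \eqref{eq:skel} with control $\hh$, and along it
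\begin{equation}\label{eq:fluxconv}
\begin{gathered}
a(\nabla u_n)\wto q=\bar a(\nabla u,\sqrt\kappa\,g(u))\quad\text{in }L^{p'}(\Pi_T)^d,\\
\iint|\nabla u_n|^p\to\iint\Big(q\cdot\nabla u+\frac\kappa2g(u)^2\Big).
\end{gathered}
\end{equation}
If $\kappa=0$ or $\chi=0$, the convergence $u_n\to u$ takes place in $\Z_p$.
\end{prop}

\begin{proof}
\emph{Step 1: test fields and choice of the subsequence.}
The formula $\beta_n(s)(\zeta)=\delta_n^{-1-d/2}B(\delta_n^2s)(\zeta(\cdot/\delta_n))$ defines a two-sided cylindrical Wiener process. For a stationary field $X$, let $X^n(t,x)$ denote $X(t/\delta_n^2,x/\delta_n)$ evaluated on the noise $\beta_n$.

Let $(\xi,\gamma)\in\mathbb Q^{d+1}$ and $j\in\mathbb N$. Take $(\phi_j,Q_j,r_j)$ from Lemma \ref{lem:approx}, applied to the solution of the cell problem with these parameters. For $(\xi,\gamma)=(0,0)$ all three vanish. Define
\[
w_n=\xi\cdot x+\delta_n\phi_j^n,\qquad z_n=u_n-w_n .
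\]
The field $w_n$ is adapted, and $\nabla w_n=\xi+(\nabla\phi_j)^n$. Rescaling \eqref{eq:approx} gives
\[
dw_n=\dv Q_j^n\,dt+\delta_n^{-d/2}\,r_j(\cdot/\delta_n)*dB .
\]
So \eqref{eq:itoloc} applies to $z_n$ and yields
\begin{equation}\label{eq:locn}
\begin{aligned}
\iint\eta\,(a(\nabla u_n)-Q_j^n)\cdot\nabla z_n&=\iint\Big(\tfrac12z_n^2\partial_t\eta-z_n(a(\nabla u_n)-Q_j^n)\cdot\nabla\eta+\eta z_nf_n\Big)\\
&\quad+\frac12\iint\eta\,\big\|\sqrt{\kappa_n}\,g(x,u_n(t,x))\,\rho-r_j\big\|_2^2+\mathcal R_n(\eta).
\end{aligned}
\end{equation}
The norm in the second line is taken in the variable of $\rho$ and $r_j$. The remainder $\mathcal R_n(\eta)$ is the sum of three terms:
\begin{itemize}
\item the It\^o correction due to $\sigma$, which is at most $C\eps_n^2(1+\|u_n\|_\Z^2)$;
\item the integral $\int_0^T\langle\eta z_n,dM_n\rangle$;
\item the integral of $-\eta z_n$ against the martingale part of $w_n$, whose quadratic variation is at most $\delta_n^d\|r_j\|_1^2\iint\eta^2z_n^2$.
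\end{itemize}
By Lemma \ref{lem:apriori}, $\mathcal R_n(\eta)\to0$ in probability.

Fix a countable dense set $\Y_0\subset\Y$. Fix also a countable set $\mathcal D_0\subset C_c^\infty(\Pi_T)$ that contains an exhausting sequence of nonnegative cutoffs, and such that every test function is a $C^1$-limit of elements of $\mathcal D_0$ with a common compact support. By Lemma \ref{lem:apriori}, \eqref{eq:erg2} and a diagonal argument, there is a subsequence along which, almost surely:
\begin{itemize}
\item[(a)] \eqref{eq:bound} holds for all large $n$;
\item[(b)] $m_n\to0$, and $\langle M_n,v\rangle\to0$ for each $v\in\Y_0$, uniformly on $[0,T]$;
\item[(c)] for all $\xi,\gamma,j$ as above and $\eta\in\mathcal D_0$, we have $\mathcal R_n(\eta)\to0$ and $\iint\eta X^n\to\E X\iint\eta$, where $X$ is any of
\[
Q_j,\qquad |Q_j|^{p'},\qquad|\phi_j|^2+|\phi_j|^p,\qquad|\nabla\phi_j|^p,\qquad|Q_j-a(\xi+\nabla\phi_j)|^{p'} .
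\]
\end{itemize}
The limits for $X^n$ extend to all $\eta\in C_c^\infty(\Pi_T)$ by density. In particular, locally in $\Pi_T$,
\begin{equation}\label{eq:wconv}
w_n\to\xi\cdot x\ \text{ in }L^2\cap L^p,\qquad Q_j^n\wto\bar a(\xi,\gamma)\ \text{ in }L^{p'} .
\end{equation}
From now on we fix a sample point satisfying (a)--(c) and an arbitrary further subsequence. It suffices to extract from it a subsequence with all the stated properties. The rest of the proof is deterministic.

\smallskip
\emph{Step 2: weak limits.}
By (a), $f_n$ is bounded in $L^2(\Pi_T)$ and $a(\nabla u_n)$ is bounded in $L^{p'}(\Pi_T)^d$. We may assume that $f_n\wto f$, $a(\nabla u_n)\wto q$ and $\hh_n\wto\hh=(h,k)$. By \eqref{eq:controlled} and (b), $\langle u_n(\cdot),v\rangle$ converges uniformly on $[0,T]$ for $v\in\Y_0$. By (a), it does so for every $v\in L^2$. Let $u(t)$ be the weak limit of $u_n(t)$. Then $\nabla u_n\wto\nabla u$ in $L^p(\Pi_T)^d$, and $\partial_tu=\dv q+f$ with $u(0)=u_0$. Thus $u\in\Z_p$ and
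\begin{equation}\label{eq:enlim}
\tfrac12\|u(t)\|_2^2+\int_0^t\!\!\int q\cdot\nabla u=\tfrac12\|u_0\|_2^2+\int_0^t\langle f,u\rangle\,ds .
\end{equation}

Put $|v|_*=\sum_i2^{-i}|\langle v,v_i\rangle|$, where $(v_i)$ is an orthonormal basis of $L^2$. Then $\sup_t|u_n(t)-u(t)|_*\to0$. If $J$ is a compact operator from $\Y$ into a Banach space, Ehrling's lemma gives $\|Jv\|\le\alpha\|v\|_\Y+C_\alpha|v|_*$ for every $\alpha>0$. Consequently $\int_0^T\|J(u_n-u)\|^p\,dt\to0$.

Suppose that $\chi\neq0$, so that $p>\frac{2d}{d+2}$. By Rellich's theorem, restriction to a ball is compact from $\Y$ into $L^2\cap L^p$ of that ball. By the Gagliardo--Nirenberg inequality, $\Y\hookrightarrow L^m$ for some $m\in(2,\infty)$. Since $\chi\in L^\infty\cap L^{2m/(m-2)}$, multiplication by $\chi$ is compact from $\Y$ into $L^2$. Using also the bound (a), we obtain
\begin{equation}\label{eq:strong}
u_n\to u\ \text{ in }(L^2\cap L^p)_{\rm loc}(\Pi_T),\qquad \chi(u_n-u)\to0\ \text{ and }\ g(u_n)\to g(u)\ \text{ in }L^2(\Pi_T).
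\end{equation}
If $\chi=0$, the last two statements are trivial and the first will not be used.

\smallskip
\emph{Step 3: identification of the flux when $\chi\ne0$.}
Fix $\xi,\gamma,j$, and put $z=u-\xi\cdot x$. By \eqref{eq:wconv} and \eqref{eq:strong}, we can pass to the limit on the right side of \eqref{eq:locn} for $\eta\in\mathcal D_0$. We also have $\partial_tz=\dv(q-\bar a(\xi,\gamma))+f$. Comparing the limit with \eqref{eq:itoloc} for $z$, we find
\begin{equation}\label{eq:divcurl}
\begin{aligned}
&\lim_n\iint\eta\,(a(\nabla u_n)-Q_j^n)\cdot(\nabla u_n-\nabla w_n)\\
&\qquad=\iint\eta\Big((q-\bar a(\xi,\gamma))\cdot(\nabla u-\xi)+\tfrac12\big\|\sqrt\kappa\,g(x,u(t,x))\rho-r_j\big\|_2^2\Big).
\end{aligned}
\end{equation}
The integrands on the left are bounded in $L^1_{\rm loc}$, so \eqref{eq:divcurl} holds for all $\eta\in C_c^\infty(\Pi_T)$.

Let $\eta\ge0$. By monotonicity of $a$,
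\[
(a(\nabla u_n)-Q_j^n)\cdot(\nabla u_n-\nabla w_n)\ge-|a(\nabla w_n)-Q_j^n|\,|\nabla u_n-\nabla w_n| .
\]
By H\"older's inequality, (a) and (c), the limit in \eqref{eq:divcurl} is at least
\[
-C\big(\E|a(\xi+\nabla\phi_j)-Q_j|^{p'}\big)^{1/p'},
\]
with $C$ independent of $j$. This tends to $0$ as $j\to\infty$. Since $r_j\to\gamma\rho$ and $\eta\geq0$ is arbitrary,
\begin{equation}\label{eq:minty}
(q-\bar a(\xi,\gamma))\cdot(\nabla u-\xi)+\tfrac12\big(\sqrt\kappa\,g(u)-\gamma\big)^2\ge0\quad\text{a.e. in }\Pi_T .
\end{equation}
Outside a single null set, \eqref{eq:minty} holds for all rational $(\xi,\gamma)$, and then for all $(\xi,\gamma)$ by continuity of $\bar a$. At such a point $(t,x)$, choose $\gamma=\sqrt\kappa\,g(x,u(t,x))$ and $\xi=\nabla u(t,x)-\lambda e$ with $e\in\R^d$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $q=\bar a(\nabla u,\sqrt\kappa\,g(u))$.

\smallskip
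\emph{Step 4: a lower bound on the dissipation.}
We claim that, for every $t\le T$,
\begin{equation}\label{eq:diss}
\liminf_n\int_0^t\|\nabla u_n\|_p^p\,ds\ge\int_0^t\!\!\int\Big(q\cdot\nabla u+\frac\kappa2g(u)^2\Big).
\end{equation}
If $\chi\neq0$, take $(\xi,\gamma)=(0,0)$ in \eqref{eq:divcurl}. This gives
\[
\lim_n\iint\eta|\nabla u_n|^p=\iint\eta\Big(q\cdot\nabla u+\frac\kappa2g(u)^2\Big).
\]
Letting $\eta\ge0$ increase to the indicator of $(0,t)\times\R^d$ proves \eqref{eq:diss}. If $\chi=0$, integrate the inequality $|\nabla u_n|^p\ge a(\nabla u_n)\cdot\nabla u+a(\nabla u)\cdot(\nabla u_n-\nabla u)$ and pass to the limit.

\smallskip
\emph{Step 5: convergence in $\Z$.}
Put
\[
D(t)=\limsup_n\|u_n(t)-u(t)\|_2^2=\limsup_n\|u_n(t)\|_2^2-\|u(t)\|_2^2 .
\]
This is a bounded measurable function. Subtract \eqref{eq:enlim} from \eqref{eq:en}, and use (b), \eqref{eq:strong} and \eqref{eq:diss}. We get
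\[
\tfrac12D(t)\le\limsup_n\int_0^t\langle f_n,u_n-u\rangle\,ds .
\]
Write $f_n=g(u_n)\rho_{\delta_n}*k_n+\sigma(u)h_n+(\sigma(u_n)-\sigma(u))h_n$. The first term contributes at most $C\|\chi(u_n-u)\|_{L^2(\Pi_T)}$, which tends to $0$. The second contributes at most
\[
\sqrt N\Big(\int_0^T\|\sigma(u)^*(u_n-u)\|_{\mathcal H}^2\,ds\Big)^{1/2}.
\]
This tends to $0$ by dominated convergence, since each $\sigma(u(s))^*$ is compact; the compactness of $\sigma$ is used in a similar way in \cite{Ma}. The third term contributes at most $c_\sigma\sqrt N(\int_0^t\|u_n-u\|_2^4\,ds)^{1/2}$. By the reverse Fatou lemma,
\[
D(t)^2\le4c_\sigma^2N\int_0^tD(s)^2\,ds .
\]
Hence $D=0$, that is, $u_n(t)\to u(t)$ in $L^2$ for every $t$.

To see that the convergence is uniform, let $t_n\to t$. Take $0\le s<t$, or $s=0$ if $t=0$. For large $n$, \eqref{eq:en} gives
\[
\|u_n(t_n)\|_2^2\le\|u_n(s)\|_2^2+C(t_n-s)^{1/2}+4\sup_{[0,T]}|m_n| .
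\]
Letting $n\to\infty$ and then $s\to t$, we obtain $\limsup_n\|u_n(t_n)\|_2\le\|u(t)\|_2$. By Step 2, $u_n(t_n)\wto u(t)$. So $u_n(t_n)\to u(t)$ in $L^2$, and therefore $u_n\to u$ in $\Z$.

\smallskip
\emph{Step 6: conclusion.}
We have $\rho_{\delta_n}*k_n\wto k$ in $L^2(\Pi_T)$, while $g(u_n)\to g(u)$ boundedly and in measure. Also $\sigma(u_n)\to\sigma(u)$ uniformly on $[0,T]$. Hence $f=\sigma(u)h+g(u)k$. Comparing \eqref{eq:en} and \eqref{eq:enlim} at $t=T$ gives the second line of \eqref{eq:fluxconv}.

If $\chi=0$, that line reads $\iint a(\nabla u_n)\cdot\nabla u_n\to\iint q\cdot\nabla u$, and Minty's argument gives $q=a(\nabla u)$. So $u$ solves \eqref{eq:skel} in all cases. If $\kappa=0$ or $\chi=0$, then \eqref{eq:fluxconv} shows that $\iint|\nabla u_n|^p\to\iint|\nabla u|^p$. By uniform convexity, $\nabla u_n\to\nabla u$ in $L^p(\Pi_T)^d$.
\end{proof}

For the rest of this section we work under the hypotheses of Theorem \ref{thm:ldp}. We let $\X=\Z$; if $\kappa=0$ or $\chi=0$, we also allow $\X=\Z_p$.

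\subsection{The lower bound}\label{subsec:lower}
Let $u$ solve \eqref{eq:skel} with control $\hh=(h,k)$, and let $u_\eps$ solve \eqref{eq:spde}. Define the feedback control
\[
\hh_\eps=(h,k_\eps),\qquad k_\eps=k\,\frac{g(u)}{g(u_\eps)},
\]
where the quotient is taken to be $1$ on $\{\chi=0\}$. It is progressively measurable, and $\|\hh_\eps\|\le L\|\hh\|$ by \ref{A3}. Define $\PP_\eps$ by
\begin{equation}\label{eq:girsanov}
\frac{d\PP_\eps}{d\PP}=\exp\Big(\frac1\eps\int_0^T\langle\hh_\eps,d\WW\rangle-\frac1{2\eps^2}\|\hh_\eps\|^2\Big).
\end{equation}
By Girsanov's theorem, $\WW_\eps=\WW-\eps^{-1}\int_0^\cdot\hh_\eps\,ds$ is a cylindrical Wiener process under $\PP_\eps$. The process $u_\eps$ solves \eqref{eq:controlled} with noise $\WW_\eps$ and control $\hh_\eps$. We claim that
\begin{equation}\label{eq:tilt}
\PP_\eps\big(\|u_\eps-u\|_\X+\|\hh_\eps-\hh\|>\alpha\big)\to0\qquad\text{for every }\alpha>0 .
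\end{equation}

Take any $\eps_n\to0$, apply Proposition \ref{prop:conv}, and let $(\tilde u,(h,\tilde k))$ be a limit point. Along the corresponding subsequence $u_{\eps_n}\to\tilde u$ in $\X$. By dominated convergence, $k_{\eps_n}\to k\,g(u)/g(\tilde u)$ strongly in $L^2(\Pi_T)$. Thus $g(\tilde u)\tilde k=g(u)k$. Lemma \ref{lem:unique}, with $f=g(u)k$, gives $\tilde u=u$, and then $\tilde k=k$. Every sequence $\eps_n\to0$ therefore has a subsequence along which the quantity in \eqref{eq:tilt} tends to $0$ almost surely. This proves the claim.

Now let $O\subset\X$ be an open set containing $u$, and let $\alpha>0$. We have
\[
\eps^2\log\frac{d\PP}{d\PP_\eps}=-\eps\int_0^T\langle\hh_\eps,d\WW_\eps\rangle-\tfrac12\|\hh_\eps\|^2 .
\]
By \eqref{eq:tilt}, with $\PP_\eps$-probability tending to $1$, this is at least $-\frac12\|\hh\|^2-\alpha$ and $u_\eps\in O$. Hence
\[
\liminf_{\eps\to0}\eps^2\log\PP(u_\eps\in O)\ge-\tfrac12\|\hh\|^2-\alpha .
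\]
Optimizing over $\alpha$, $\hh$ and $u$ gives the lower bound.

\subsection{Compactness of the level sets}\label{subsec:good}
Let ${\tt I}_\kappa(u^n)\le c<\infty$ for all $n$. Choose a control $\hh^n$ for $u^n$ with $\frac12\|\hh^n\|^2\le c+\frac1n$. Applying \eqref{eq:tilt} to each pair $(u^n,\hh^n)$, with $\eps_n\le\frac1n$ small enough, we obtain a controlled sequence $(u_n,\hh_n)$ with bound $2L^2(c+1)$ such that
\[
\|u_n-u^n\|_\X+\|\hh_n-\hh^n\|\le\tfrac1n
\]
with probability at least $1-2^{-n}$. By the Borel--Cantelli lemma and Proposition \ref{prop:conv}, a subsequence of $u^n$ converges in $\X$ to a solution $u$ of \eqref{eq:skel}, whose control $\hh$ is a weak limit of the $\hh^n$. Thus ${\tt I}_\kappa(u)\le\frac12\|\hh\|^2\le c$, and ${\tt I}_\kappa$ is a good rate function on $\X$. Taking a constant sequence $u^n$ shows also that the infimum defining ${\tt I}_\kappa$ is attained whenever it is finite.

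\subsection{The upper bound}
Let $\Psi\in C_b(\X)$ and $\alpha>0$. We use the variational representation of \cite[Theorem 3.6]{BD}, with the truncation of controls from the proof of \cite[Theorem 4.4]{BD}. It provides $N$, depending only on $\alpha$ and $\sup|\Psi|$, and for each $\eps$ a progressively measurable control $\hh_\eps$ with values in $S_N$, such that
\[
-\eps^2\log\E\,e^{-\Psi(u_\eps)/\eps^2}\ge\E\Big[\tfrac12\|\hh_\eps\|^2+\Psi(\tilde u_\eps)\Big]-\alpha .
\]
Here $\tilde u_\eps$ is the solution functional of \eqref{eq:spde} evaluated at $\WW+\eps^{-1}\int_0^\cdot\hh_\eps\,ds$. By Girsanov's theorem it solves \eqref{eq:controlled}.

Choose $\eps_n\to0$ along which the left side tends to its lower limit, and pass to the subsequence given by Proposition \ref{prop:conv}. By that proposition and the weak lower semicontinuity of the norm,
\[
\liminf_n\Big(\tfrac12\|\hh_{\eps_n}\|^2+\Psi(\tilde u_{\eps_n})\Big)\ge\inf_\X({\tt I}_\kappa+\Psi)\quad\text{almost surely.}
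\]
Applying Fatou's lemma and letting $\alpha\to0$, we get
\[
\limsup_{\eps\to0}\eps^2\log\E\,e^{-\Psi(u_\eps)/\eps^2}\le-\inf_\X({\tt I}_\kappa+\Psi).
\]
For a nonempty closed set $F$, take $\Psi_m=m\min\{1,\operatorname{dist}(\cdot,F)\}$. Then $\PP(u_\eps\in F)\le\E e^{-\Psi_m(u_\eps)/\eps^2}$. Since the level sets are compact, $\inf_\X({\tt I}_\kappa+\Psi_m)\to\inf_F{\tt I}_\kappa$ as $m\to\infty$. This gives the upper bound, and Theorem \ref{thm:ldp} is proved. \qed

\section{Optimality of the conditions: Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}
On a Polish space, a sequence that satisfies an LDP with a good rate function is exponentially tight \cite[Exercise 4.1.10]{DZ}. Thus, if $\{u_\eps\}$ satisfies such an LDP and $\eps_n\to0$, then for every $c>0$ there is a compact set $\mathcal K$ with
\begin{equation}\label{eq:exptight}
\limsup_n\eps_n^2\log\PP(u_{\eps_n}\notin\mathcal K)\le-c .
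\end{equation}

\subsection{Proof of i)}
Take $\eps_n\to0$ and write $u_n=u_{\eps_n}$. Let $x_0$ be a Lebesgue point of $\chi$ with $\chi(x_0)>0$. Choose $\psi\in C_c^\infty(\R^d)$ with $\|\psi\|_2=1$, and put
\[
\ell_n=\sqrt{\delta_n},\qquad\psi_n=\ell_n^{-d/2}\psi\big((\cdot-x_0)/\ell_n\big).
\]
Then $\psi_n\wto0$ in $L^2$, $\|\rho_{\delta_n}*\psi_n-\psi_n\|_2\to0$, and $\int\chi\psi_n^2\to\chi(x_0)$. Since $p\le\frac{2d}{d+2}$, the norms $\|\nabla\psi_n\|_p=\ell_n^{d/p-d/2-1}\|\nabla\psi\|_p$ are bounded.

For $\lambda>0$, let $\PP_n$ be the measure \eqref{eq:girsanov} associated with the deterministic control $(0,\lambda\psi_n)$. Under these measures, $u_n$ is a controlled sequence with bound $\lambda^2T$, and
\begin{align*}
\langle u_n(T),\psi_n\rangle&=\langle u_0,\psi_n\rangle-\iint a(\nabla u_n)\cdot\nabla\psi_n\\
&\quad+\lambda\iint g(u_n)\,\psi_n\,(\rho_{\delta_n}*\psi_n)+\langle M_n(T),\psi_n\rangle .
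\end{align*}
By Lemma \ref{lem:apriori} and $g\ge\chi$, with $\PP_n$-probability tending to $1$ the right side is at least
\[
\lambda T\chi(x_0)-C(1+\lambda^2)^{1/p'}-1,
\]
where $C$ does not depend on $\lambda$. Here $p<2$, so $p'>2$, and we can fix $\lambda$ for which this number is at least $1$. The events $E_n=\{\langle u_n(T),\psi_n\rangle\ge1\}$ then satisfy $\PP_n(E_n)\to1$. By the Cauchy--Schwarz inequality,
\[
\PP_n(E_n)^2\le\PP(E_n)\,\E\big[(d\PP_n/d\PP)^2\big]=\PP(E_n)\,e^{\lambda^2T/\eps_n^2}.
\]
On any compact $\mathcal K\subset\Z$ we have $\langle u(T),\psi_n\rangle\to0$ uniformly. So $E_n\subset\{u_n\notin\mathcal K\}$ for large $n$, and \eqref{eq:exptight} fails for $c>\lambda^2T$. \qed

\subsection{Proof of ii)}
Sufficiency is part of Theorem \ref{thm:ldp}. Conversely, assume an LDP on $\Z_p$ with a good rate function. Let $\eps_n\to0$ and $u_n=u_{\eps_n}$. By \eqref{eq:exptight}, there is a compact $\mathcal K\subset\Z_p$ with $\PP(u_n\in\mathcal K)\to1$. The identity \eqref{eq:en} with zero control gives
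\[
\kappa_nT\|\chi\|_2^2\le\|u_n(T)\|_2^2+2\iint|\nabla u_n|^p-2m_n(T).
\]
By \eqref{eq:norms}, the quadratic variation of $m_n$ is at most $C\eps_n^2(1+\|u_n\|_\Z^2)^2$. The right side is therefore bounded in probability, and $\kappa_n$ is bounded. As the sequence was arbitrary, $\limsup_{\eps\to0}\kappa_\eps<\infty$. The contraction principle gives an LDP on $\Z$ with a good rate function, so $p>\frac{2d}{d+2}$ by i).

Now pass to any subsequence along which $\kappa_n$ converges to some $\kappa$. By Proposition \ref{prop:conv} and Lemma \ref{lem:unique}, $u_n$ converges in probability in $\Z$ to the solution $u$ of \eqref{eq:skel} with zero control. The topologies of $\Z$ and $\Z_p$ agree on $\mathcal K\cup\{u\}$. Hence $u_n\to u$ in probability in $\Z_p$, and almost surely along a subsequence. In \eqref{eq:fluxconv} we then have $q=a(\nabla u)$ and $\iint|\nabla u_n|^p\to\iint q\cdot\nabla u$. It follows that $\kappa\iint g(u)^2=0$, so $\kappa=0$. \qed

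\subsection{Proof of iii)}
For $v\in\Y$, put
\[
\Lambda(v)=\int\Big(\bar a(\nabla v,\sqrt\kappa\,g(v))\cdot\nabla v-|\nabla v|^p\Big)dx .
\]
By \eqref{eq:agrowth}, the integrand is bounded in absolute value by $\frac p2\kappa L^2\chi^2\in L^1$. So $\Lambda$ is continuous on $\Y$. Choose $\psi\in C_c^\infty(\R^d)$ with $\int_{\{\nabla\psi\ne0\}}\chi^2>0$. By \eqref{eq:aexp} and dominated convergence,
\[
\Lambda(\lambda\psi)-\frac{(p-2)\kappa}4\int_{\{\nabla\psi\neq0\}}g(\lambda\psi)^2\,dx\to0\qquad(\lambda\to\infty).
\]
Since $g\ge\chi$, $\kappa>0$ and $p\neq2$, we can fix $u_0=\lambda\psi$ with $\Lambda(u_0)\ne0$.

The solution $u^0$ is the $L^2$-gradient flow of the convex functional $\frac1p\|\nabla v\|_p^p$. Hence $\|\nabla u^0(t)\|_p\le\|\nabla u_0\|_p$; see \cite[Chapter III]{Br}. Since $u^0(t)\to u_0$ in $L^2$ as $t\to0$, uniform convexity gives convergence in $\Y$.

Clearly ${\tt I}_0(u^0)=0$. Suppose that also ${\tt I}_\kappa(u^0)=0$. The infimum is attained by Subsection \ref{subsec:good}, so $u^0$ solves \eqref{eq:skel} with zero control. Subtracting the energy identities of the two equations gives $\int_0^t\Lambda(u^0(s))\,ds=0$ for all $t$. Dividing by $t$ and letting $t\to0$, we get $\Lambda(u_0)=0$, a contradiction. \qed

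\end{document}
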